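# Learning Controlled Stochastic Differential Equations under All Noisy Feedback Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models of controlled stochastic systems are learned in order to design controllers, and most controllers use feedback from noisy sensors. Known guarantees for nonparametric controlled stochastic differential equations (SDEs) concern finite-dimensional families of controls, with exponents that deteriorate with the state dimension and with the number of control parameters. We remove both dependences. We consider a uniformly elliptic SDE with controlled drift and controlled diffusion, monitored through an unknown sensor corrupted by white noise. From the terminal losses of $N$ runs, we estimate the conditional value at risk of *every* causal feedback law simultaneously. The exponent of the rate depends only on the number of inputs and on the smoothness in time and input. For time-homogeneous control-affine systems, for example, the error is $O(N^{-1/2+\eta})$ for every $\eta>0$, in every state dimension, with coefficients that are merely Lipschitz in the state. No observability, controllability or identifiability is assumed. We also determine the minimax exponent for time-homogeneous systems under passively sampled controllers. The curse of dimensionality returns if either the sensor noise or the ellipticity is removed. Finally, open-loop experiments that record the sensor signal and the loss cannot beat the rate $N^{-2/5}$.

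**Keywords.** Controlled stochastic differential equation, partial observation, sample complexity, experiment design, risk-averse control.

**Mathematics Subject Classification.** 68Q32, 60H10, 93B30, 93E11.

## 1 Introduction

Choosing a controller for an unknown random system requires predicting the effect of controllers that have never been tried. We study how many experiments this takes for the system

$$
\begin{aligned}
dX_t&=b(t,X_t,u_t)\,dt+\sigma(t,X_t,u_t)\,dW_t,\qquad X_0\sim p_0,\\
dY_t&=h(X_t)\,dt+dB_t,\qquad Y_0=0.
\end{aligned}\tag{1}
$$

Here $X_t\in\mathbb R^n$ is the state, $Y_t\in\mathbb R^r$ is the sensor signal, and $W,B$ are independent Brownian motions. The input $u_t\in[0,1]^d$ may be any function of the past of $Y$. All of $b,\sigma,h,p_0$ are unknown.

Our starting point is the work of Brogat-Motte, Bonalli and Rudi [6]. For an $m$-parameter family of open-loop controls and coefficients of Sobolev order $s$, they bound the uniform density error after $K$ sampled controls by

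$$
K^{\frac12-\frac{s-2}{m\vee(n+1)}},\tag{2}
$$

up to logarithms and given accurate density estimates. They deduce bounds on the conditional value at risk (CVaR), with risk-averse control in view, and outline an extension to feedback. They also note the curse of dimensionality in (2).

Feedback laws with memory are functions on path space, so one would expect the problem to be much harder for them. We show that neither $n$ nor the size of the class of controllers needs to appear in the exponent.

**Contributions.** Let $q$ be the Hölder smoothness of the coefficients in time and input. Put $d_*=d+1$ in general, and $d_*=d$ for time-homogeneous systems.

1. The terminal law under any feedback law is, up to an error $D^{-q/d_*+\eta}$, a linear function of $D$ features of that feedback law. The features do not depend on the system, and the exponent is optimal (Theorems 3.1 and 4.4).
2. With controllers sampled from an arbitrary distribution, the CVaR is learned in mean square at the rate $N^{-q/(2q+d_*)+\eta}$. For time-homogeneous systems this exponent is minimax (Theorems 4.1 and 4.4).
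3. With designed experiments and $q>d_*/2$, the CVaR is learned uniformly over all feedback laws at the rate $N^{-1/2+d_*/(2q+d_*)+\eta}$. The same rate bounds the suboptimality of the resulting controller (Theorem 4.3).
4. Both sources of noise in (1) are necessary (Theorem 4.5). So is the use of feedback during the experiments (Theorem 4.6).

### 1.1 Related work

**Controlled SDE estimation.** The method of [6] builds on Bonalli and Rudi [5]. The later paper [7] treats safe exploration of parametric feedback families, again with exponents depending on $m$ and $n$. Nüske et al. [23] give finite-data bounds for Koopman models of control-affine systems. Recent reinforcement learning guarantees for diffusions [4, 26] assume that the state is observed. To our knowledge, no earlier result gives a rate with an exponent free of $n$ for all output-feedback laws of a nonparametric diffusion.

**Partial observation.** In discrete time, learning a partially observed decision process can require a number of runs exponential in the number of steps [19]. Polynomial bounds use additional conditions, such as observations that reveal the state [21]. Discretizing (1) therefore does not give our result. We use the reference probability formulation of partially observed control [2, 12], and a damped version of the pathwise filtering transformation of Clark [8] and Davis [11]. Expansions that separate the system from its driving signals go back to Fliess [13] and, for filters, to Lototsky, Mikulevicius and Rozovskii [22].

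**Holomorphic approximation.** Operators of finite smoothness generally cannot be learned at algebraic rates [18], whereas holomorphic ones can [1, 17]. Lemma 6.2 adapts the localization and Taylor expansion arguments of Cohen, DeVore and Schwab [9, 10]. Our coefficients are not holomorphic in the input. We apply those arguments to occupation measures of the input, inside Levi's parametrix series [14].

**Experiment design.** Lemma 3.2 is the known determinant construction of volumetric spanners [3, 16]. The resulting amplification of the approximation error by $\sqrt D$ is familiar from misspecified linear bandits [20].

### 1.2 Paper organisation

Section 2 states the problem. Section 3 presents the linear representation and the estimators. Section 4 gives upper and lower bounds, and Section 5 concludes. The proofs are in Section 6.

### 1.3 Paper notations

We write $a=\sigma\sigma^\top$ and $V=[0,1]^d$. Vectors carry the Euclidean norm, matrices the operator norm, and pairs the maximum of the two norms. The $C^q$ norm is the maximum of the supremum norms of the derivatives of order at most $\lceil q\rceil-1$ and of the $(q-\lceil q\rceil+1)$-Hölder seminorms of the highest ones. The standard normal distribution function is $\Psi$.

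## 2 Problem setting

We take the horizon and the intensity of the sensor noise equal to one. Other fixed positive values reduce to these by rescaling.

**Policies.** A *policy* is a progressively measurable map $\pi:[0,1]\times C([0,1];\mathbb R^r)\to V$. It applies the input $u_t=\pi(t,Y)$. The set $\Pi$ of all policies includes every measurable open-loop control.

**Law associated with a policy.** Under a reference probability $\mathbb P$, let $X_0,W,Y$ be independent, with $Y$ a Brownian motion. Let $X$ solve the first equation of (1) with $u_t=\pi(t,Y)$ and $\sigma=a^{1/2}$. Put

$$
\Lambda_t=\exp\Big(\int_0^t h(X_s)\cdot dY_s-\frac12\int_0^t|h(X_s)|^2ds\Big).
$$

Under the assumptions below, Girsanov's theorem shows that $\mathbb P^\pi=\Lambda_1\mathbb P$ gives the unique weak solution of (1). We write $p^\pi$ for the density of $X_1$ under $\mathbb P^\pi$.

**Learning problem.** Fix a measurable loss $f:\mathbb R^n\to[0,1]$, which need not be known. A *run* applies a policy to a fresh copy of the system and returns $f(X_1)$. Let $S^\pi(z)=\mathbb P^\pi(f(X_1)>z)$. For $\alpha\in(0,1]$ and $S\in L^1(0,1)$, define

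$$
\mathrm{CVaR}_\alpha[S]=\min_{z\in[0,1]}\Big\{z+\frac1\alpha\int_z^1S(z')\,dz'\Big\}.
$$

Then $J_\alpha(\pi)=\mathrm{CVaR}_\alpha[S^\pi]$ is the CVaR of the loss [24], and $J_1(\pi)$ is its mean. The goal is to estimate and minimize $J_\alpha$ on $\Pi$ from $N$ runs. Directly from the definition,

$$
|\mathrm{CVaR}_\alpha[S]-\mathrm{CVaR}_\alpha[S']|\le\alpha^{-1}\|S-S'\|_{L^2(0,1)}.\tag{3}
$$

## 3 Proposed method

### 3.1 Linear representation

Fix $q>0$ and $0<\kappa\le1\le R$. The initial law $p_0$ is an arbitrary probability measure.

**(A1) Uniform ellipticity.** We have $a(t,x,v)\succeq\kappa I$ everywhere.

**(A2) Regular coefficients.** The pair $(b,a)$ is $R$-Lipschitz in $x$. For each $x$, the map $(t,v)\mapsto(b,a)(t,x,v)$ has $C^q$ norm at most $R$.

**(A3) Regular sensor.** The function $h$ is $C^2$, and $h$ and its derivatives of order at most two are bounded by $R$.

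Let $\mathcal F$ be the class of systems satisfying (A1)–(A3), with $d_*=d+1$. Every statement about $\mathcal F$ also holds for its time-homogeneous subclass, with $d_*=d$. Throughout, we fix

$$
0<\theta<q/d_*.
$$

Constants $C$ depend only on $(n,r,d,q,\theta,\kappa,R)$.

**Theorem 3.1 (Linear representation).** *For every integer $D\ge1$ there is a bounded map $\Phi:\Pi\to\mathbb R^D$, depending only on $D$ and the parameters just listed, with the following property. For every system in $\mathcal F$ there are $\psi_1,\dots,\psi_D\in L^1(\mathbb R^n)$ such that*

$$
\sup_{\pi\in\Pi}\Big\|p^\pi-\sum_{l=1}^D\Phi_l(\pi)\psi_l\Big\|_{L^1}\le CD^{-\theta}.\tag{4}
$$

*If $p_0\in L^2$, the same bound holds in $L^2$, with an additional factor $\|p_0\|_{L^2}$.*

*Sketch of the proof.* The proof has three steps.

1. Conditionally on $Y$, a multiplicative transformation turns the filtering equation into a parabolic equation. We solve it by a parametrix series, which is a pathwise expansion and is valid for every policy.
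2. Each factor of the series depends on the input through one value and one occupation measure. It is holomorphic in the corresponding averages of the coefficients, and so has an efficient polynomial expansion.
3. We multiply these expansions and keep the products of low complexity. Damping the sensor signal makes the discarded products summable. ∎

### 3.2 Estimator

**Passive data.** Suppose that $\pi_1,\dots,\pi_N$ are drawn independently from a distribution $p_c$ on a jointly measurable family of policies, and that each is run once. For each $z$, regress the indicators $\mathbf 1\{f(X_1)>z\}$ on $\Phi(\pi_i)$ by minimum-norm least squares. Truncate the prediction to $[-1,1]$ and call it $\hat S^\pi(z)$.

**Designed experiments.** Let $\mathcal H\subset\Pi$ be any nonempty class of interest, for instance $\Pi$ itself. The experiments are chosen inside $\mathcal H$.

**Lemma 3.2 (Design).** *Let $K=2D$. There are $\pi_1,\dots,\pi_K\in\mathcal H$ and weights $w_k(\pi)$ such that, for all $\pi\in\mathcal H$,*

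$$
\Phi(\pi)=\sum_{k=1}^Kw_k(\pi)\Phi(\pi_k),\qquad\sum_{k=1}^Kw_k(\pi)^2\le3.
$$

Run each $\pi_k$ independently $Q$ times, and let $\hat S_k$ be the empirical tail function of its losses. Put $\hat S^\pi=\sum_kw_k(\pi)\hat S_k$.

In both settings the estimator is $\hat J_\alpha(\pi)=\mathrm{CVaR}_\alpha[\hat S^\pi]$.

## 4 Learning guarantees

### 4.1 $L^2$ learning rates

**Theorem 4.1 (Passive data).** *Let $N\ge2$ and $D=\lceil(N/\log N)^{1/(2\theta+1)}\rceil$. For every system in $\mathcal F$ and every $p_c$,*

$$
\Big(\mathbb E\|\hat J_\alpha-J_\alpha\|_{L^2(p_c)}^2\Big)^{1/2}\le\frac C\alpha\Big(\frac{\log N}N\Big)^{\frac\theta{2\theta+1}}.
$$

For time-homogeneous systems the exponent can be taken arbitrarily close to $q/(2q+d)$. This is the exponent of ordinary regression on constant inputs.

### 4.2 $L^\infty$ learning rates

**Theorem 4.2 (Superposition of experiments).** *With the design of Lemma 3.2, every system in $\mathcal F$ satisfies*

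$$
\sup_{\pi\in\mathcal H}\Big\|p^\pi-\sum_{k=1}^Kw_k(\pi)p^{\pi_k}\Big\|_{L^1}\le CK^{\frac12-\theta}.
$$

*If $p_0\in L^2$, the same bound holds in $L^2$, with an additional factor $\|p_0\|_{L^2}$.*

**Remark 1 (Sobolev coefficients).** This has the form of (2), with $d+1$ in place of $m\vee(n+1)$. By Sobolev embedding, coefficients of order $s>1+(1+n+d)/2$ satisfy (A2) for every $q<s-(1+n+d)/2$. For $d=1$, $n=m=10$ and $s=15$, the bound (2) is $K^{-15/22}$, while ours is $K^{-4+\eta}$. The settings differ in two ways: (2) uses random controls and is uniform in time, whereas Theorem 4.2 uses designed controls and a fixed horizon.

### 4.3 CVaR learning rates

**Theorem 4.3 (All policies simultaneously).** *With the design of Lemma 3.2, every system in $\mathcal F$ satisfies*

$$
\mathbb E\sup_{\alpha\in(0,1]}\ \sup_{\pi\in\mathcal H}\ \alpha\,|\hat J_\alpha(\pi)-J_\alpha(\pi)|\le CK^{\frac12-\theta}+\sqrt{K/Q}.\tag{5}
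$$

*If $\theta>1/2$, a budget of $N$ runs makes the right side at most $CN^{-\frac12+\frac1{2\theta+1}}$. Any $\hat\pi$ that minimizes $\hat J_\alpha$ over $\mathcal H$ to within $1/N$ then satisfies*

$$
\mathbb E\,J_\alpha(\hat\pi)-\inf_{\pi\in\mathcal H}J_\alpha(\pi)\le\frac C\alpha N^{-\frac12+\frac1{2\theta+1}}.
$$

The expectations may be read as outer expectations, since the proof gives a measurable majorant.

**Corollary 4.1 (Nearly parametric sample complexity).** *Consider a class of systems satisfying (A1)–(A3) for every $q$, with $R$ allowed to depend on $q$. For fixed $\alpha$ and every $\eta>0$, $O(\varepsilon^{-2-\eta})$ runs suffice to estimate $J_\alpha$ uniformly on $\Pi$ with expected error $\varepsilon$. They also suffice to find a policy with expected suboptimality $\varepsilon$.*

*Proof.* Take $\theta$ large in Theorem 4.3. ∎

The corollary covers all time-homogeneous elliptic systems with bounded Lipschitz coefficients $b,\sigma$ that are affine in the input, and with a sensor as in (A3). Estimating the mean loss of a single policy already takes order $\varepsilon^{-2}$ runs.

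### 4.4 Lower bounds

We now take $f(x)=\mathbf 1\{x_1>0\}$ and write $J=J_1$. In the next two theorems the learner may observe the whole paths of $X$ and $Y$, and may choose its inputs adaptively.

**Theorem 4.4 (Optimality).** *There is $c>0$ such that the following hold.*

1. *For every map $\Phi:\Pi\to\mathbb R^D$, some system in $\mathcal F$ makes the left side of (4) at least $cD^{-q/d_*}$, for every choice of the $\psi_l$.*
2. *Every learner using $N$ runs has $\mathbb E\sup_\Pi|\hat J-J|\ge cN^{-q/(2q+d_*)}$ for some system in $\mathcal F$.*
3. *Let $p_c$ be uniform on the constant controls. Every learner using $N$ runs has $\mathbb E\|\hat J-J\|_{L^2(p_c)}\ge cN^{-q/(2q+d)}$ for some time-homogeneous system in $\mathcal F$.*

**Theorem 4.5 (Both noises are needed).** *Let $n\ge2$, $d=1$ and $s\ge1$. Consider either of the following situations:*

1. *$a=I$, and policies may use the exact state;*
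2. *policies are open-loop, and $a$ may be degenerate.*

*In each there is a family of control-affine systems on which every learner has worst-case expected uniform error at least $cN^{-s/(2s+n-1)}$. The coefficients, and each of their derivatives in $(t,v)$, are bounded in $C^s$ as functions of $x$, uniformly over the family.*

### 4.5 Necessity of closed-loop experiments

Call a learner *open-loop* if it fixes the input before each run, possibly using earlier runs. Such a learner records the loss and the whole path of $Y$.

**Theorem 4.6.** *Let $n\ge2$. For every open-loop learner that uses $N$ runs and outputs $\hat\pi\in\Pi$, there is a time-homogeneous control-affine system in $\mathcal F$ such that*

$$
\mathbb E\,J(\hat\pi)-\inf_\Pi J\ge cN^{-2/5}.
$$

Thus open-loop experiments need at least order $\varepsilon^{-5/2}$ runs on a class where feedback experiments need only $O(\varepsilon^{-2-\eta})$.

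## 5 Conclusion

For elliptic systems with noisy sensors, the exponent of the sample complexity of risk-averse feedback control depends neither on the state dimension nor on the complexity of the controllers.

Three limitations remain.

- The constants depend on $n$, $r$, $\theta$, the horizon and the noise levels, and they are very large.
- The results count runs. We give no efficient algorithm for computing the design or minimizing $\hat J_\alpha$, and we do not estimate the coefficients.
- For finite $q$, the uniform exponent is not determined exactly. With $\Delta=d_*/(2q+d_*)$, our bounds place it between $\frac12-\Delta$ and $\frac12-\frac\Delta2$.

## 6 Proofs

### 6.1 Notations

Fix $\delta\in(0,1/2)$ so small that

$$
q':=q(1-2\delta)>\theta(d_*+2\delta).\tag{6}
$$

Let $\mathcal Z=[0,1]^{d_*}$. Write $z_t=(t,u_t)$, or $z_t=u_t$ in the time-homogeneous case.

Let $E$ be the space of pairs $c=(b,a)$ of functions on $\mathbb R^n$, with values in complex vectors and complex symmetric matrices. Its norm is the supremum norm plus the $\delta$-Hölder seminorm. The true coefficients define a bounded map $\mathbf c:\mathcal Z\to E$. Let $\mathcal M$ be the set of positive measures on $\mathcal Z$ with mass in $[1/2,1]$, and put $\mathbf c[\mu]=\int\mathbf c\,d\mu$.

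Kernels act on measures by $(\rho G)(x')=\int\rho(dx)G(x,x')$. Suppose that $|G(x,x')|\le A\gamma(x'-x)$ for a probability density $\gamma$. By Young's inequality, $G$ then has norm at most $A$ from finite measures to $L^1$, and from $L^2$ to $L^2$. We use only bounds of this form, so the proof below covers both norms in Theorem 3.1.

A parameter $M\ge1$ is chosen at the end of Section 6.5. Until then, $C$ does not depend on $M$, while $C_M$ may. In Sections 6.3–6.5, $\mathbb E$ refers to the reference probability.

### 6.2 Organization of the proofs

Sections 6.3–6.5 carry out the three steps of the proof of Theorem 3.1. Section 6.6 derives the learning rates. Sections 6.7 and 6.8 prove the lower bounds.

### 6.3 A pathwise expansion

For a complex symmetric matrix $A$ with $\operatorname{Re}A\succ0$, let

$$
g(A,x)=(2\pi)^{-n}\int e^{i\xi\cdot x-\xi^\top A\xi/2}\,d\xi.
$$

This function is holomorphic in $A$, and for real $A$ it is the Gaussian density with covariance $A$. Suppose that $\operatorname{Re}A\succeq(\kappa/4)I$ and $|A|\le R+1$. Shifting $\xi$ to $\xi+i\epsilon x$, for a small fixed $\epsilon>0$, gives

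$$
|\nabla_x^kg(A,x)|\le Ce^{-|x|^2/C},\qquad k=0,1,2.\tag{7}
$$

For an integer $j\ge0$ and a pair $(c,\bar c)\in E^2$, put

$$
\Gamma(x,x')=g\big(2^{-j}\bar a(x'),\,x'-x\big).
$$

The table defines finitely many *types* of kernels $G_j(c,\bar c)$. Each type has a multiplier $\chi(y)$, $y\in\mathbb R^r$, and an exponent $e$. Derivatives are taken in $x$, coefficients without an argument are evaluated at $x$, and $1\le\iota,\iota'\le r$.

| Kernel $G_j(c,\bar c)$ | $\chi(y)$ | $e$ |
|---|---|---|
| $\Gamma$ (the *initial* type) | $1$ | $\delta/2$ |
| $\frac12(a(x)-a(x')):\nabla^2\Gamma+b\cdot\nabla\Gamma-\frac12\lvert h\rvert^2\Gamma$ | $1$ | $\delta/2$ |
| $-(a\nabla h_\iota)\cdot\nabla\Gamma-(\frac12a:\nabla^2h_\iota+b\cdot\nabla h_\iota)\Gamma$ | $y^\iota$ | $1/2$ |
| $\frac12(\nabla h_\iota^\top a\nabla h_{\iota'})\Gamma$ | $y^\iota y^{\iota'}$ | $1$ |
| $h_\iota\Gamma$ | $My^\iota$ | $1$ |

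Call $(c,\bar c)$ *admissible* if it lies within distance $\kappa/4$ of $(\mathbf c[\nu],\mathbf c[\mu])$ for some $\nu,\mu\in\mathcal M$. In that case $\operatorname{Re}\bar a\succeq(\kappa/4)I$. Rescaling (7) and using $|a(x)-a(x')|\le C|x-x'|^\delta$, we obtain for every type

$$
|G_j(c,\bar c)(x,x')|\le C\,2^{j(1-e)}\gamma_j(x'-x),\tag{8}
$$

where $\gamma_j$ is the centered Gaussian density with covariance $C2^{-j}I$.

Let $I_j=(2^{-j-1},2^{-j}]$. For $t-s\in I_j$, define

$$
\mu_{s,t}=2^j\int_s^t\delta_{z_{t'}}\,dt'\in\mathcal M,\qquad G_{s,t}=G_j\big(\mathbf c[\delta_{z_s}],\mathbf c[\mu_{s,t}]\big),
$$

where $\delta_z$ is the point mass at $z$. Write $\Gamma_{s,t}$ for the initial type. It is the Gaussian kernel with covariance $\int_s^ta(t',x',u_{t'})\,dt'$. Finally, put

$$
y_t=\int_0^te^{-M(t-s)}dY_s,\qquad H_{s,t}=\sum_{\text{non-initial types}}\chi(y_s)\,G_{s,t}.
$$

**Lemma 6.1.** *For every policy, with the convention $t_0=0$ and $t_k=1$,*

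$$
p^\pi=\mathbb E\Big[e^{h\cdot y_1}\sum_{k\ge1}\int_{0<t_1<\dots<t_{k-1}<1}p_0\,\Gamma_{t_0,t_1}H_{t_1,t_2}\cdots H_{t_{k-1},t_k}\,dt_1\cdots dt_{k-1}\Big].\tag{9}
$$

*Proof.* Let $L_t=\frac12a:\nabla^2+b\cdot\nabla$, with coefficients evaluated at $(t,x,u_t)$. Put $\tilde\Lambda_t=\Lambda_te^{-h(X_t)\cdot y_t}$. We have $dY=dy+My\,dt$, and $X$ and $y$ have zero covariation. Itô's formula gives

$$
d\log\tilde\Lambda_t=\Big(Mh\cdot y_t-\tfrac12|h|^2-L_t(h\cdot y_t)\Big)(X_t)\,dt-\nabla(h\cdot y_t)(X_t)^\top\sigma\,dW_t.
$$

No integral against $dY$ remains. Since $Y$ is independent of $(X_0,W)$, we may condition on its whole path. Then $u$ and $y$ are deterministic and bounded, $W$ is still a Brownian motion, and $\sup_t\tilde\Lambda_t$ has finite moments of all orders.

Define $\rho_t(\varphi)=\mathbb E[\tilde\Lambda_t\varphi(X_t)\mid Y]$. Then $\rho_0=p_0$ and $p^\pi=\mathbb E[e^{h\cdot y_1}\rho_1]$. For smooth $\varphi$, the drift of $\tilde\Lambda_t\varphi(X_t)$ is $\tilde\Lambda_t\tilde L_t\varphi(X_t)$, where

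$$
\begin{aligned}
\tilde L_t\varphi={}&L_t\varphi-\big(a\nabla(h\cdot y_t)\big)\cdot\nabla\varphi\\
&+\Big(Mh\cdot y_t-\tfrac12|h|^2-L_t(h\cdot y_t)+\tfrac12\nabla(h\cdot y_t)^\top a\nabla(h\cdot y_t)\Big)\varphi.
\end{aligned}
$$

The kernel $\Gamma_{s,t}$ is absolutely continuous in $s<t$, with $\partial_s\Gamma_{s,t}=-\frac12a(s,x',u_s):\nabla^2\Gamma_{s,t}$. Comparison with the table gives

$$
(\partial_s+\tilde L_s)\Gamma_{s,t}=H_{s,t}.
$$

Let $\varphi\in C_c(\mathbb R^n)$ and $\varphi_s(x)=\int\Gamma_{s,t}(x,x')\varphi(x')dx'$. On $[0,t-\epsilon]$, this function and its spatial derivatives are bounded and Lipschitz in $s$. Itô's formula therefore yields

$$
\rho_{t-\epsilon}(\varphi_{t-\epsilon})=p_0(\varphi_0)+\int_0^{t-\epsilon}(\rho_sH_{s,t})(\varphi)\,ds.
$$

Because $a$ is Lipschitz, freezing the covariance at $x$ instead of $x'$ changes $\Gamma_{s,t}(x,\cdot)$ by $O(\sqrt{t-s})$ in $L^1$. Hence $\varphi_{t-\epsilon}\to\varphi$ uniformly. By (8), $H_{s,t}$ has norm at most $C_{M,Y}(t-s)^{\delta/2-1}$. Letting $\epsilon\to0$ gives

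$$
\rho_t=p_0\Gamma_{0,t}+\int_0^t\rho_sH_{s,t}\,ds.
$$

Iterate this identity. The integral over $[0,1]$ of the $k$-fold convolution of $\tau^{\delta/2-1}$ decays faster than any geometric sequence, so the remainder tends to zero. This proves (9). ∎

### 6.4 Expansion of one factor

**Lemma 6.2.** *There are spaces $\mathcal P_i$, $i\ge0$, of bounded measurable real functions on $\mathcal M^2$, independent of the system, with*

$$
\dim\mathcal P_i\le C2^{(d_*+\delta)i},
$$

*such that the following holds. For every system in $\mathcal F$, every type and every $j$,*

$$
G_j(\mathbf c[\nu],\mathbf c[\mu])=\sum_{i\ge0}G_{j,i}(\nu,\mu).
$$

*For each $(x,x')$, the function $(\nu,\mu)\mapsto G_{j,i}(\nu,\mu)(x,x')$ belongs to $\mathcal P_i$, and*

$$
|G_{j,i}(\nu,\mu)(x,x')|\le C\,2^{-q'i}\,2^{j(1-e)}\gamma_j(x'-x).\tag{10}
$$

*Proof.* **1. Multilevel decomposition.** Partition $\mathcal Z$ into dyadic cubes of side $2^{-\ell}$. Let $P_\ell$ be tensor Lagrange interpolation of degree $\lceil q\rceil$ on each cube. The ranges of the $P_\ell$ are nested and have dimensions $N_\ell\le C2^{\ell d_*}$.

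By (A2), the function $(\mathbf c-P_\ell\mathbf c)(z)$ is bounded by $C2^{-\ell q}$ and is $C$-Lipschitz in $x$. Interpolating between these two bounds gives

$$
\sup_z\|(\mathbf c-P_\ell\mathbf c)(z)\|_E\le C2^{-\ell q(1-\delta)}.\tag{11}
$$

Let $\xi_\ell(\mu)\in\mathbb R^{N_\ell}$ collect the integrals against $\mu$ of the Lagrange basis functions of level $\ell$. These vectors are bounded on $\mathcal M$. The quantity $(P_\ell\mathbf c-P_{\ell-1}\mathbf c)[\mu]$ is linear in $\xi_\ell(\mu)$.

**2. A holomorphic curve.** Fix $\ell_0\ge1$, and write $(P_{\ell_0}\mathbf c)[\mu]=T\xi_{\ell_0}(\mu)$. The linear map $T$ combines values of $\mathbf c$ at the interpolation nodes, so $\|T\xi\|_E\le C|\xi|_1$. Round $\xi_{\ell_0}(\mu)$ to a point $\bar\xi(\mu)$ of a fixed finite grid, with $\ell^1$ error at most $\epsilon_0$. For $\zeta\in\mathbb C$, put

$$
\mathbf c_\zeta[\mu]=T\bar\xi(\mu)+\zeta\,T\big(\xi_{\ell_0}(\mu)-\bar\xi(\mu)\big)+\sum_{\ell>\ell_0}\zeta^\ell\,(P_\ell\mathbf c-P_{\ell-1}\mathbf c)[\mu].
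$$

Then $\mathbf c_1[\mu]=\mathbf c[\mu]$. For $|\zeta|\le2^{q'}$, (11) gives

$$
\|\mathbf c_\zeta[\mu]-\mathbf c[\mu]\|_E\le C\epsilon_0+C\sum_{\ell>\ell_0}2^{-\ell q\delta}.
$$

Choose $\ell_0$ and $\epsilon_0$, independently of the system, so that the right side is less than $\kappa/4$.

The scalar function $\zeta\mapsto G_j(\mathbf c_\zeta[\nu],\mathbf c_\zeta[\mu])(x,x')$ is now holomorphic on $|\zeta|<2^{q'}$ and obeys (8) there. Define $G_{j,i}(\nu,\mu)(x,x')$ as its $i$-th Taylor coefficient, which is real. Cauchy's inequality gives (10). Evaluating the series at $\zeta=1$ gives the stated expansion.

**3. Counting.** Give weight $1$ to the coordinates of $\xi_{\ell_0}-\bar\xi$. For $\ell>\ell_0$, give weight $\ell$ to the coordinates of $\xi_\ell$. Do this for both $\nu$ and $\mu$.

On each of the finitely many sets where $(\bar\xi(\nu),\bar\xi(\mu))$ is constant, the $i$-th Taylor coefficient is a polynomial of weighted degree $i$ in these coordinates. Let $\mathcal P_i$ be spanned by the monomials of weighted degree $i$, multiplied by the indicators of those sets. The number of such monomials is the coefficient of $\zeta^i$ in

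$$
(1-\zeta)^{-2N_{\ell_0}}\prod_{\ell>\ell_0}(1-\zeta^\ell)^{-2N_\ell}.
$$

This series has nonnegative coefficients and converges at $\zeta=2^{-(d_*+\delta)}$. The dimension bound follows. ∎

Choose a basis $(\phi_l)$ of $\mathcal P_i$ dual to evaluation at suitable points $(\nu_l,\mu_l)$. Then

$$
G_{j,i}(\nu,\mu)=\sum_l\phi_l(\nu,\mu)\,G_{j,i}(\nu_l,\mu_l).\tag{12}
$$

The scalars $\phi_l$ do not depend on the system. The kernels on the right do not depend on $(\nu,\mu)$, and they satisfy (10).

### 6.5 Proof of Theorem 3.1

**1. Words.** A *letter* is a triple $(\text{type},j,i)$. A *word* $w$ of length $k\ge1$ consists of an integer $m\ge0$ and $k$ letters, of which exactly the first has the initial type.

In (9), expand the exponential, split each time gap according to the intervals $I_j$, and apply Lemma 6.2. This gives $p^\pi=\sum_wp_w^\pi$, where

$$
p_w^\pi=\mathbb E\Big[\frac{(h\cdot y_1)^m}{m!}\int\prod_{l=1}^k\Big(\chi_l(y_{t_{l-1}})\mathbf 1_{I_{j_l}}(t_l-t_{l-1})\Big)\ p_0\,G^{(1)}\cdots G^{(k)}\,dt_1\cdots dt_{k-1}\Big].
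$$

Here $G^{(l)}=G_{j_l,i_l}(\delta_{z_{t_{l-1}}},\mu_{t_{l-1},t_l})$ and $\chi_l$ have the type of the $l$-th letter. Step 3 establishes absolute convergence, which justifies the rearrangement.

Insert (12) in each factor, and expand $(h\cdot y_1)^m$ in monomials of $y_1$. Then $p_w^\pi$ is a sum of at most

$$
\dim(w):=(m+1)^r\prod_{l=1}^k\dim\mathcal P_{i_l}
$$

terms of the form $\Phi(\pi)\psi$. Each $\psi\in L^1$ is independent of $\pi$. Each scalar $\Phi(\pi)$ is the expectation of a time integral of indicators, basis functions $\phi_l$ and monomials in $y$.

Under the reference probability, $Y$ is a Brownian motion and $u_t=\pi(t,Y)$. Hence $\Phi(\pi)$ **does not depend on the system**. It is bounded in $\pi$, because the $\phi_l$ are bounded and $y$ is Gaussian.

**2. Truncation.** Assign to a word of length $k$ the cost

$$
\operatorname{cost}(w)=2^{m+1}(m+1)^r\prod_{l=1}^k\Big(C_1\,2^{(d_*+2\delta)i_l}\,(1+|j_l-\log_2k|)^2\Big).
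$$

We have $\sum_j(1+|j-\log_2k|)^{-2}\le4$ for every $k$. By Lemma 6.2 we can therefore fix $C_1\ge1$ such that, for all $k$,

$$
\sum_{\text{letters}}\frac{\dim\mathcal P_i}{C_12^{(d_*+2\delta)i}(1+|j-\log_2k|)^2}\le\frac12.
$$

It follows that $\sum_w\dim(w)/\operatorname{cost}(w)\le1$. The words of cost at most $D$ thus use at most $D$ features in total. These features, padded with zeros, define $\Phi$. The remaining words contribute at most

$$
D^{-\theta}\sum_w\operatorname{cost}(w)^\theta\,\|p_w^\pi\|_{L^1}.\tag{13}
$$

It remains to bound this sum uniformly over policies and systems.

**3. Summability.** Fix the length $k$. Each coordinate of $y_t$ is a centered Gaussian variable with variance at most $1/(2M)$. Hence $\|\chi(y_t)\|_{L^{2k}(\mathbb P)}\le C\bar\chi_k$, where

$$
\bar\chi_k=1,\quad(k/M)^{1/2},\quad k/M,\quad(kM)^{1/2}
$$

for the multipliers $1$, $y^\iota$, $y^\iota y^{\iota'}$ and $My^\iota$, respectively. Moreover,

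$$
\sum_{m\ge0}\big(2^{m+1}(m+1)^r\big)^\theta\frac{(R|y_1|)^m}{m!}\le Ce^{C|y_1|},
$$

and the right side has $L^2(\mathbb P)$ norm at most $C$.

Bound the kernels pathwise by (10), and apply Hölder's inequality to the factors involving $y$. The sums over the $i_l$ converge by (6). For $\tau\in I_j$ we have

$$
2^{j(1-e)}\le\tau^{e-1},\qquad|j-\log_2k|\le1+|\log_2(k\tau)|.
$$

Consequently, the words of length $k$ contribute to the sum in (13) at most

$$
C\int_{0<t_1<\dots<t_{k-1}<1}\prod_{l=1}^kF_k(t_l-t_{l-1})\,dt_1\cdots dt_{k-1},\tag{14}
$$

where

$$
F_k(\tau)=C\big(2+|\log_2(k\tau)|\big)^{2\theta}\sum_{\text{types}}\bar\chi_k\,\tau^{e-1}.
$$

Substitute $\tau'=k\tau$ and read the exponents from the table. This gives

$$
\int_0^1\exp(-k\tau)F_k(\tau)\,d\tau\le C\sum_{\text{types}}\bar\chi_kk^{-e}\le C_2\Big(k^{-\delta/2}+M^{-1/2}+(M/k)^{1/2}\Big)=:\epsilon_k,
$$

with $C_2$ independent of $k$ and $M$.

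In (14), at least one of the $k$ gaps is at least $1/k$. On that gap $F_k\le C_Mk^3$. Use the other $k-1$ gaps as integration variables. Their sum $\Sigma$ is at most one, so $1\le\exp(k)\exp(-k\Sigma)$. Summing over the choice of the large gap, we see that (14) is at most

$$
C_M\,k^4\exp(k)\,\epsilon_k^{\,k-1}.
$$

Now fix $M\ge1$ with $C_2M^{-1/2}\le1/6$. Then $\epsilon_k\le1/3$ for all large $k$, and these bounds are summable. Together with (13), this proves the theorem. ∎

### 6.6 Proofs of the learning rates

**Proof of Lemma 3.2.** Work in the span of $\Phi(\mathcal H)$, of dimension $D'\le D$. The case $D'=0$ is trivial. Choose vectors $\phi_k=\Phi(\pi_k)$, $1\le k\le K$, such that the determinant of $A=\sum_k\phi_k\phi_k^\top$ is at least half its supremum over such choices.

Given $\pi\in\mathcal H$, put $\phi=\phi_{K+1}=\Phi(\pi)$ and $A'=A+\phi\phi^\top$. Then

$$
\begin{aligned}
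2(K+1)\det A&\ge\sum_{k=1}^{K+1}\det(A'-\phi_k\phi_k^\top)\\
&=\det A'\sum_{k=1}^{K+1}\big(1-\phi_k^\top A'^{-1}\phi_k\big)=(K+1-D')\det A'.
\end{aligned}
$$

Since $\det A'=(1+\phi^\top A^{-1}\phi)\det A$ and $K=2D$, we get $\phi^\top A^{-1}\phi\le3$. Take $w_k(\pi)=\phi_k^\top A^{-1}\phi$. These weights reproduce $\phi$, and their squares sum to $\phi^\top A^{-1}\phi$. ∎

**Proof of Theorem 4.1.** We use [15, Theorem 11.3]. For responses in $[0,1]$ with regression function $g_0$, it states that least squares on $N$ i.i.d. observations, over a linear space $\mathcal G$ of dimension at most $D$ and truncated to $[-1,1]$, satisfies

$$
\mathbb E\|\hat g-g_0\|^2\le c\,\frac{D(1+\log N)}N+8\inf_{g\in\mathcal G}\|g-g_0\|^2.
$$

The norm is the $L^2$ norm of the covariate distribution, and $c$ is universal.

Fix $z$. Apply this result with the covariate $(\Phi(\pi),S^\pi(z))$ and with $\mathcal G$ the linear functions of its first $D$ coordinates. Integrating (4) over $\{f>z\}$ bounds the infimum by $CD^{-2\theta}$. Now integrate in $z$ and use (3). ∎

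**Proof of Theorem 4.2.** Let $\mathcal E^\pi=p^\pi-\sum_l\Phi_l(\pi)\psi_l$. By Lemma 3.2, the quantity to be bounded equals $\mathcal E^\pi-\sum_kw_k(\pi)\mathcal E^{\pi_k}$. Its norm is at most $(1+\sqrt{3K})\,CD^{-\theta}$. ∎

**Proof of Theorem 4.3.** By (3), Theorem 4.2 and the Cauchy–Schwarz inequality, for all $\alpha$ and all $\pi\in\mathcal H$,

$$
\alpha|\hat J_\alpha(\pi)-J_\alpha(\pi)|\le CK^{\frac12-\theta}+\Big(3\sum_{k=1}^K\|\hat S_k-S^{\pi_k}\|_{L^2(0,1)}^2\Big)^{1/2}.
$$

Each squared norm has expectation at most $1/(4Q)$. This gives (5). For large $N$, take $D=\lfloor N^{1/(2\theta+1)}\rfloor$ and $Q=\lfloor N/K\rfloor$; small $N$ is absorbed in the constant. Finally, the suboptimality of $\hat\pi$ is at most twice the uniform error plus $1/N$. ∎

### 6.7 Proofs of Theorems 4.4 and 4.5

We use two standard facts [25, Chapter 2].

- **Varshamov–Gilbert bound.** For $m\ge8$, the cube $\{0,1\}^m$ contains at least $2^{m/8}$ patterns at pairwise Hamming distance at least $m/8$.
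- **Fano's inequality.** If $L\ge16$ laws have pairwise Kullback–Leibler (KL) divergence at most $\frac14\log L$, every test errs with probability at least $1/2$ under one of them.

**Common construction.** Divide $[0,1]^k$ into $m=H^k$ equal cells. Let $0\le\varphi\le1$ be smooth, supported in $(0,1)^k$, and equal to one on $[1/4,3/4]^k$. For each Varshamov–Gilbert pattern $\lambda$, put

$$
\beta_\lambda(z)=\varepsilon\sum_{i\in\{0,\dots,H-1\}^k}\lambda_i\,\varphi(Hz-i),\qquad\varepsilon=c_0H^{-\varsigma}.
$$

For small $c_0$, these functions have $C^\varsigma$ norm at most one. Any two patterns can be ordered so that at least $m/16$ cells have $\lambda_i=1$ and $\lambda'_i=0$. Call these cells *marked*.

In each example below, $h=0$ and $X_0=0$. The coordinate $X^1$ is driven by its own standard Brownian motion. Only its drift depends on $\lambda$, and this drift is bounded by $C\varepsilon$. Write $X'=(X^2,\dots,X^n)$. Unless stated otherwise, $X'$ is a Brownian motion. We check that $J^\lambda$ and $J^{\lambda'}$ are at distance at least $c\varepsilon$.

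**(a) Time-homogeneous systems: $k=d$, $\varsigma=q$.** The drift is $\beta_\lambda(u_t)$. The constant control $v$ gives $J^\lambda=\Psi(\beta_\lambda(v))$. The marked cells give a distance of at least $c\varepsilon$ in $L^2(p_c)$, and hence in the supremum norm.

**(b) Time-dependent systems: $k=d+1$, $\varsigma=q$.** The drift is $\beta_\lambda(t,u_t)$. At least $H/16$ of the $H$ time intervals contain a marked cell. On each such interval, let $u$ be the input coordinate of the center of a marked cell. Elsewhere let $u=0$. Then $\int(\beta_\lambda-\beta_{\lambda'})(t,u_t)\,dt\ge\varepsilon/32$, and so $J^\lambda(u)-J^{\lambda'}(u)\ge c\varepsilon$.

**(c) Exact state feedback: $k=n-1$, $\varsigma=s$.** The drift is $u_t\beta_\lambda(X'_t)$. Use the feedback $u_t=\mathbf 1\{\beta_\lambda(X_t')>\beta_{\lambda'}(X_t')\}$. Conditioning on $X'$ gives

$$
J^\lambda-J^{\lambda'}\ge c\,\mathbb E\int_0^1(\beta_\lambda-\beta_{\lambda'})_+(X'_t)\,dt\ge c'\varepsilon,
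$$

because the density of $X'_t$ is bounded below on the unit cube for $t\in[1/2,1]$.

**(d) Degenerate noise: $k=n-1$, $\varsigma=s$.** Take smooth functions $g_i\ge0$ of integral one, with disjoint supports. Let $g_2,\dots,g_n$ be supported in $(0,1/2)$, and $g_1$ in $(1/2,1)$. Set $dX^i_t=g_i(t)u_t\,dt$ for $i\ge2$, and give $X^1$ the drift $g_1(t)\beta_\lambda(X'_t)$. An open-loop control can steer $X'$ to any $x'\in[0,1]^{n-1}$, and then $J^\lambda=\Psi(\beta_\lambda(x'))$. Choose for $x'$ the center of a marked cell.

**Statistical bounds.** By Girsanov's theorem and the chain rule, the laws of $N$ adaptive runs under two patterns have KL divergence at most $CN\varepsilon^2$. Take $H$ to be a sufficiently large integer of order $N^{1/(2\varsigma+k)}$. Fano's inequality, applied to the test that selects the $J^\lambda$ nearest to $\hat J$, gives an expected error of at least

$$
c\varepsilon\asymp N^{-\varsigma/(2\varsigma+k)}.
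$$

This proves parts 2 and 3 of Theorem 4.4, and Theorem 4.5.

**Approximation bound.** Consider (a) or (b). Pinsker's inequality shows that all the $J^\lambda$ lie within $C\varepsilon$ of each other, uniformly on $\Pi$. They are also $c\varepsilon$-separated.

Suppose that (4) holds with error $c\varepsilon/4$ for all these systems. Then the span of the $\Phi_l$ contains $2^{m/8}$ points that are $c\varepsilon/2$-separated and lie in a ball of radius $C\varepsilon$. Comparing volumes gives $2^{m/8}\le C^D$. This fails when $m$ is a sufficiently large multiple of $D$, and for such $m$ we have $\varepsilon\asymp D^{-q/d_*}$. Part 1 of Theorem 4.4 follows. ∎

### 6.8 Proof of Theorem 4.6

It suffices to take $n=2$ and $d=r=1$, since further coordinates can be left unused. Let $\omega$ be large and $\tau=\omega^{-2}$. Put $s_t=\sin(\omega X_t^2)$ and $v_t=2u_t-1$. Consider the two systems with $X_0=0$ and

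$$
dX^1_t=\pm\,\omega^{-1}s_tv_t\,dt+dW^1_t,\qquad dX_t^2=dW_t^2,\qquad dY_t=\omega^{-2}s_t\,dt+dB_t.
$$

Both belong to $\mathcal F$. The process $s$ has a symmetric law, and for $t'\le t$,

$$
\mathbb E[s_{t'}s_t]=\tfrac12e^{-(t-t')/(2\tau)}\big(1-e^{-2t'/\tau}\big).\tag{15}
$$

Let $Z=\int_0^1s_tv_t\,dt$, so that $|Z|\le1$. Under any policy, $Z$ is independent of $W^1$, and its law is the same for the two signs. Therefore

$$
J^\pm(\pi)=\mathbb E^\pi\Psi(\pm Z/\omega),\qquad J^+(\pi)+J^-(\pi)=1.\tag{16}
$$

**1. Feedback gains order $\omega^{-4}$.** Use $v_t=\operatorname{sign}(Y_t-Y_{t-\tau})$ for $t\ge\tau$, and $v_t=0$ before. For $t\ge\tau$,

$$
\mathbb E^\pi[v_t\mid s]=2\Psi\Big(\omega^{-1}\int_{t-\tau}^ts_{t'}\,dt'\Big)-1.
$$

The argument of $\Psi$ is at most $\omega^{-3}$ in absolute value. Expanding $\Psi$ and using (15) gives $\mathbb E^\pi Z\ge c\omega^{-3}$.

Given $s$, the variables $v_t$ and $v_{t'}$ are independent when $|t-t'|>\tau$. Hence

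$$
\mathbb E^\pi|Z|^3\le\mathbb E^\pi Z^2\le2\tau+C\omega^{-6}.
$$

It follows that $J^+(\pi)-\frac12\ge c\omega^{-4}-C\omega^{-5}$. Together with the policy $-v$, this shows that

$$
\inf_\Pi J^\pm\le\tfrac12-c\omega^{-4}.
$$

By (16), the suboptimalities of any policy in the two systems add up to at least $2c\omega^{-4}$.

**2. An open-loop run carries information $O(\omega^{-10})$.** Fix a deterministic $v$. We let the learner observe $(X_1^1,Y)$, which determines the loss. Let $\mathbb Q$ be the joint law of a standard normal variable $\xi$ and an independent Brownian motion $Y$. The density of the observation with respect to $\mathbb Q$ is

$$
L_\pm=\mathbb E_s\exp\Big(\pm\frac{Z\xi}\omega-\frac{Z^2}{2\omega^2}+\omega^{-2}\int_0^1s_t\,dY_t-\frac{\omega^{-4}}2\int_0^1s_t^2\,dt\Big).
$$

Since $\mathbb Es_t=0$, Jensen's inequality gives $L_\pm\ge e^{-1}$.

Let $(s',Z')$ be an independent copy of $(s,Z)$, and write $\langle s,s'\rangle=\int_0^1s_ts_t'\,dt$. Gaussian integration, followed by the symmetry $s\mapsto-s$, gives

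$$
\begin{aligned}
\mathbb E_{\mathbb Q}(L_+-L_-)^2&=4\,\mathbb E\big[\sinh(\omega^{-2}ZZ')\,e^{\omega^{-4}\langle s,s'\rangle}\big]\\
&=4\,\mathbb E\big[\sinh(\omega^{-2}ZZ')\sinh(\omega^{-4}\langle s,s'\rangle)\big]\\
&=4\omega^{-6}\int_0^1\big(\mathbb E[Zs_t]\big)^2dt+O(\omega^{-10}).
\end{aligned}
$$

By (15), $|\mathbb E[Zs_t]|\le2\omega^{-2}$. The $\chi^2$ divergence between the two laws is therefore $O(\omega^{-10})$, uniformly in $v$. The same bound follows for the KL divergence.

**3. Conclusion.** By the chain rule, $N$ open-loop runs have KL divergence at most $CN\omega^{-10}$. Take $\omega$ to be a sufficiently large multiple of $N^{1/10}$. By Pinsker's inequality, the two laws of the data are then at total variation distance at most $1/2$. By Step 1, the expected suboptimalities of $\hat\pi$ in the two systems add up to at least $c\omega^{-4}$, which is of order $N^{-2/5}$. ∎
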